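# Abel's inequality for matrices and the regularity of noncommutative summation methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Abel's inequality to weights $f(P_k)$, where $f$ has bounded variation and $P_0\preceq P_1\preceq\cdots$ are $d\times d$ Hermitian matrices that need not commute. The best constant valid for all such weights is exactly $d+\frac{\pi}{4}d(d-1)$. It follows that the means $\sum_k f(X^{1/2}P_kX^{1/2})A_k$, with a positive definite parameter $X\to0$, are regular for every increasing positive definite sequence $(P_k)$ if and only if $f$ has bounded variation and $f(0^+)=1$. Wang, Lee, and Lim had stated regularity for $f(t)=e^{-t}$ and a scalar parameter. We also prove the regularity of a Mittag-Leffler method built on the matrix gamma function, for increasing exponents that grow at least logarithmically. We show that matrix Nörlund means can fail to be regular, and characterize regularity of their symmetrized form. Finally, we show that the worst-case absolute condition numbers of matrix Abelian and Lambert means, as functions of the partial sums, are $d^{3/4+o(1)}$.

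## 1. Introduction

One of the first estimates taught about series is Abel's inequality. If $1\ge b_0\ge\dots\ge b_n\ge0$, then
$$\Bigl|\sum_{k=0}^n b_ka_k\Bigr|\le\max_{0\le k\le n}|a_0+\dots+a_k|. \tag{1.1}$$
It explains why so many classical summation methods are *regular*, i.e., assign to each convergent series its usual sum. Abelian, Lambert, and Riesz means all use weights $b_k=f(xp_k)$, with $f$ decreasing, $p_k$ increasing, and $x\to0^+$. For all of them, (1.1) gives the uniformity needed to pass to the limit term by term [5].

Wang, Lee, and Lim [13] introduced summation methods for matrix series in which the numbers $p_k$ become positive definite matrices $P_k$ that increase in the Loewner order. Here (1.1) is no longer available, since a monotone function need not preserve or reverse that order. For a small example, let $f$ be the indicator function of $(0,1)$ and let
$$P_0=\begin{bmatrix}1/2&0\\0&3/2\end{bmatrix},\qquad P_1=P_0+\varepsilon\begin{bmatrix}1&1\\1&1\end{bmatrix}$$
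with $\varepsilon>0$ small. Then $f(P_0)$ and $f(P_1)$ are projections onto two different lines. The weight has rotated instead of decreasing, and along an infinite sequence it might conceivably rotate back and forth without bound.

Our main result, Theorem 3.1, says that this cannot happen and determines how much rotation is possible. For nonincreasing $f$ with values in $[0,1]$ and Hermitian $P_0\preceq\dots\preceq P_n$ in $\mathbb C^{d\times d}$, it gives
$$\Bigl\|\sum_{k=0}^n f(P_k)A_k\Bigr\|\le\kappa_d\max_{0\le k\le n}\|A_0+\dots+A_k\|,\qquad \kappa_d:=d+\frac{\pi}{2}\binom d2. \tag{1.2}$$
No smaller constant works for all $f$, $n$, and $P_k$. Each eigenvalue contributes $1$, each pair of eigenvalues contributes a right angle, and $d=1$ is (1.1). We draw two kinds of consequences.

**Qualitative: regular summation methods.** Regularity criteria for operator weights go back to Robinson [12]; see [7] for recent extensions, and [13, Theorems 3.1 and 4.1] for matrices. (Our references to [13] follow its arXiv version.) These criteria take as a hypothesis a uniform bound on a sum of norms, such as $\sum_k\|B_k(x)-B_{k+1}(x)\|$ for weights $B_k(x)$. For noncommuting weights, verifying it is the main difficulty. The arguments given in [13] for Abelian and Nörlund means bound the sum of the matrices, which does not bound the sum of their norms.

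We show that this hypothesis holds automatically for functions of uniformly bounded variation evaluated along increasing sequences. We obtain the following.

1. Every kernel $f$ that gives a regular scalar method for all increasing unbounded $p_k>0$ also gives a regular matrix method. This holds for all increasing positive definite $P_k$, with a positive definite matrix as parameter (Theorem 5.2). The case $f(t)=e^{-t}$ with a scalar parameter is [13, Corollary 4.3].
2. Mittag-Leffler summation remains regular with the matrix gamma function and noncommuting increasing exponents of at least logarithmic growth (Theorem 5.5).
3. The regularity of Nörlund means asserted in [13, Corollary 3.3] fails for $d=2$. After symmetrization it holds under a weaker hypothesis, which is also necessary (Section 4).

The first two items, with a short remark on Borel sums, answer the questions on matrix parameters and the matrix gamma function in [13, Section 9].

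**Quantitative: condition numbers.** The same section of [13] calls for a study of conditioning. We determine the largest factor, over all increasing positive definite $P_k$, by which a mean can amplify errors in the partial sums (Section 6):

| kernel $f$ | commuting $P_k$ | arbitrary $P_k$ |
|---|---|---|
| Abel, $e^{-t}$ | $\sqrt d$ | $d^{3/4+o(1)}$ |
| Lambert, $t/(e^t-1)$ | $\sqrt d$ | $d^{3/4+o(1)}$ |
| indicator of $(0,1)$ | $\sqrt d$ | $\kappa_d$ |

Two other lines of work are close to ours. Niculescu and Stănescu [10] treat partial summation in ordered spaces, with monotonicity imposed on the factors themselves. Makarov and Seelmann [8] and Han and Choi [4] bound the length of a path of spectral projections by integrating its derivative, and Woodruff and Zhou [14] study how dominant eigenspaces move under positive updates. We use the same derivative formula as [4, 8]. Their general bounds depend on a spectral gap. For a monotone path and a fixed threshold, ours depends only on the dimension.

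## 2. Conventions and notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm ui}$ for an arbitrary unitarily invariant norm. Recall that $\|BA\|_{\rm ui}\le\|B\|\|A\|_{\rm ui}$. The value of $\|\cdot\|_{\rm ui}$ on an orthogonal projection of rank $r$ is denoted by $\nu_r$; terms involving $\nu_2$ are absent when $d=1$. The partial sums of a series $A_\bullet$ are $S_n=A_0+\dots+A_n$.

A *chain* is a finite or infinite sequence of Hermitian matrices $P_0\preceq P_1\preceq\cdots$. Functions of Hermitian matrices are defined by the spectral theorem. We let $E_\tau(P)$ be the spectral projection of $P$ for $(-\infty,\tau)$.

For a complex function $f$ on an interval $J$, put
$$\operatorname{Var}(f):=\sup\sum_{l<m}|f(t_l)-f(t_{l+1})|,\qquad V(f):=\sup\Bigl(\sum_{l<m}|f(t_l)-f(t_{l+1})|+|f(t_m)|\Bigr),$$
with suprema over all $t_1<\dots<t_m$ in $J$. Both are finite exactly when $f$ has bounded variation. If $f$ is nonnegative and nonincreasing, then $V(f)=\sup f$. Partial summation reads
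$$\sum_{k=0}^nB_kA_k=\sum_{k=0}^{n-1}(B_k-B_{k+1})S_k+B_nS_n. \tag{2.1}$$

**Definition 2.1.** Let $\Omega$ be a subset of a metric space with an accumulation point $x_*$, and let $B_k(x)\in\mathbb C^{d\times d}$ for $x\in\Omega$. The method
$$T_x(A_\bullet):=\sum_{k=0}^\infty B_k(x)A_k$$
is *regular* if, whenever $\sum_kA_k$ converges to $S$, the series $T_x(A_\bullet)$ converges for every $x\in\Omega$ and tends to $S$ as $x\to x_*$.

We allow $x_*=\infty$, so sequential methods are included. Weights acting on the right, as in the Abelian means of [13], reduce to weights on the left by taking adjoints.

Convergent series form a Banach space under $\sup_n\|S_n\|$. If a method is regular and $x_j\to x_*$, two applications of the Banach–Steinhaus theorem therefore give a constant $C$ with
$$\|T_{x_j}(A_\bullet)\|\le C\sup_n\|S_n\| \tag{2.2}$$
for all $j$ and all convergent series.

## 3. Abel's inequality for matrices

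**Theorem 3.1** (Matrix Abel inequality). Let $P_0\preceq\dots\preceq P_n$ be Hermitian $d\times d$ matrices with spectra in an interval $J$, and let $f:J\to\mathbb C$ have bounded variation. Then
$$\sum_{k=0}^{n-1}\|f(P_k)-f(P_{k+1})\|_{\rm ui}\le\Bigl(d\nu_1+\frac\pi2\binom d2\nu_2\Bigr)\operatorname{Var}(f), \tag{3.1}$$
and for all $A_0,\dots,A_n\in\mathbb C^{d\times d}$,
$$\Bigl\|\sum_{k=0}^nf(P_k)A_k\Bigr\|_{\rm ui}\le\kappa_d\,V(f)\max_{0\le k\le n}\|S_k\|_{\rm ui}. \tag{3.2}$$
For every $d$ and every unitarily invariant norm, these are the smallest constants independent of $n$, $f$, and the chain. They remain so if we admit only real matrices $0\prec P_0\prec\dots\prec P_n$ and smooth nonincreasing $f$.

We first treat spectral projections, with one lemma for the bound and one for its sharpness.

**Lemma 3.2.** For every finite chain and every $\tau\in\mathbb R$,
$$\sum_{k=0}^{n-1}\|E_\tau(P_k)-E_\tau(P_{k+1})\|_{\rm ui}\le d\nu_1+\frac\pi2\binom d2\nu_2 .$$

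*Proof.* Lowering $\tau$ slightly changes none of the projections. After a translation we may thus assume that $\tau=0$ and that every $P_k$ is invertible. Replacing $P_k$ by $P_k+k\varepsilon I$ for small $\varepsilon>0$ again changes no projection, so we may assume $P_k\prec P_{k+1}$.

Let $P(t)$, $0\le t\le n$, be the piecewise linear interpolant of the chain, and let $E(t)=E_0(P(t))$. The eigenvalues $\lambda_1(t)\le\dots\le\lambda_d(t)$ are continuous and, by Weyl's monotonicity theorem, strictly increasing. So each vanishes at most once. Away from these zeros, $E$ is continuous and piecewise smooth. The sum to be estimated is therefore at most
$$\sum_{t:\ \det P(t)=0}\|E(t^-)-E(t^+)\|_{\rm ui}+\int_0^n\|E'(t)\|_{\rm ui}\,dt. \tag{3.3}$$

Suppose $P(t_0)$ is singular, and choose $\eta>0$ so that $0$ is its only eigenvalue in $[-\eta,\eta]$. Near $t_0$ we have $E(t)=E_\eta(P(t))$ for $t<t_0$ and $E(t)=E_{-\eta}(P(t))$ for $t>t_0$. Both expressions are continuous at $t_0$. So the one-sided limits exist, and their difference is the projection onto $\ker P(t_0)$. The dimensions of these kernels add up to at most $d$. Hence the first term of (3.3) is at most $d\nu_1$.

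By Rellich's theorem [6, Chapter II, §6], a linear family of Hermitian matrices has real-analytic eigenvalue branches and a real-analytic orthonormal eigenbasis. Two branches either coincide or meet finitely often in a compact interval. So outside a finite set of times, the ordered eigenvalues $\lambda_i$ are smooth and have smooth orthonormal eigenvectors $u_i$. Put $h_{ij}=u_i^*P'u_j$. Then $h_{ii}=\lambda_i'$, and $P'\succeq0$ gives
$$|h_{ij}|\le\sqrt{\lambda_i'\lambda_j'}.$$
Differentiating $E^2=E$ shows that $u_i^*E'u_j=0$ if $\lambda_i$ and $\lambda_j$ have the same sign. Differentiating $EP=PE$ shows that $u_i^*E'u_j=-h_{ij}/(\lambda_j-\lambda_i)$ if $\lambda_i<0<\lambda_j$. Since $\|cu_iu_j^*+\bar cu_ju_i^*\|_{\rm ui}=|c|\nu_2$ for $i\ne j$,
$$\|E'\|_{\rm ui}\le\nu_2\sum_{\lambda_i<0<\lambda_j}\frac{\sqrt{\lambda_i'\lambda_j'}}{\lambda_j-\lambda_i}.$$

Fix $i<j$. The times at which $\lambda_i<0<\lambda_j$ form an interval. On it, $a=-\lambda_i$ is positive and decreasing, and $b=\lambda_j$ is positive and increasing. By the arithmetic–geometric mean inequality,
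$$\frac{\sqrt{-a'b'}}{a+b}\le\frac{\sqrt{ab}}{2(a+b)}\Bigl(\frac{b'}b-\frac{a'}a\Bigr)=\frac d{dt}\arctan\sqrt{\frac ba}. \tag{3.4}$$
Thus each pair contributes at most $\nu_2\pi/2$ to the integral in (3.3). ∎

Equality holds in (3.4) when $ab$ is constant, which suggests how to build extremal chains. To show that (3.2) is sharp, we also need a single vector that is moved by almost the full amount at every step.

**Lemma 3.3.** Let $u\in\mathbb R^d$ be a unit vector, $N\ge1$ an integer, and $\rho>1$. Put $\theta=\arctan\rho^{1/2}-\arctan\rho^{-1/2}$. There is a finite chain of invertible real symmetric matrices with $P_0\prec0\prec P_n$ whose differences $D_k=E_0(P_k)-E_0(P_{k+1})$ have the following properties.

(i) Exactly $d$ of them are rank-one projections. Another $2N\binom d2$ have rank two, with nonzero eigenvalues $\pm\sin(\theta/2N)$. The rest vanish.

(ii) $\|D_ku\|\ge(\sin\theta)^{d-1}\|D_k\|$ for every $k$.

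*Proof.* We first describe two moves in the plane spanned by orthonormal vectors $p,q$. Let $b>0$ and $L=\frac12\log\rho$. Let $\phi$ be continuous and piecewise smooth on $[-L,L]$, with $\phi(-L)=0$ and $|\phi'(s)|=1/(2\cosh s)$. Then $\int_{-L}^L|\phi'|\,ds=\theta$. Define
$$w=p\cos\phi+q\sin\phi,\qquad z=-p\sin\phi+q\cos\phi,\qquad M(s)=b\sqrt\rho\,\bigl(e^sww^{\mathsf T}-e^{-s}zz^{\mathsf T}\bigr).$$
Then $M(-L)=b\,pp^{\mathsf T}-\rho b\,qq^{\mathsf T}$. As $w'=\phi'z$ and $z'=-\phi'w$,
$$M'(s)=b\sqrt\rho\,\bigl(e^{s/2}w\pm e^{-s/2}z\bigr)\bigl(e^{s/2}w\pm e^{-s/2}z\bigr)^{\mathsf T}\succeq0,$$
where the sign is that of $\phi'$. There are two cases.

- In a *returning move*, $\phi'>0$ for $s<0$ and $\phi'<0$ for $s>0$. Then $\phi(L)=0$ and $M(L)=\rho b\,pp^{\mathsf T}-b\,qq^{\mathsf T}$.
- In a *turning move*, $\phi'>0$ throughout. Then $\phi(L)=\theta$.

In either case, sample $M$ at the $2N+1$ points that divide $\int|\phi'|$ into equal parts. The middle point is $s=0$. Since $E_0(M)=zz^{\mathsf T}$, each of the $2N$ differences has eigenvalues $\pm\sin(\theta/2N)$ on the plane. It therefore multiplies the length of every vector in the plane by exactly its norm.

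We now use induction on $d$. For $d=1$ take the chain $-1,1$. For $d\ge2$ choose an orthonormal basis $e_1=u,e_2,\dots,e_d$, and begin with
$$\operatorname{diag}(-1,-\rho,\dots,-\rho^{d-1})\preceq\operatorname{diag}(1,-\rho,\dots,-\rho^{d-1}).$$
The difference of projections is $uu^{\mathsf T}$. For $j=2,\dots,d$ in turn, make a move with $p=e_1$, $q=e_j$, and $b=\rho^{j-2}$, leaving the matrix unchanged on the orthogonal complement of that plane. Use returning moves for $j<d$ and a turning move for $j=d$. Every difference so far satisfies $\|D_ku\|=\|D_k\|$.

The matrix now has one positive eigenvalue, with eigenvector $w=e_1\cos\theta+e_d\sin\theta$. Its restriction $C$ to $w^\perp$ is negative definite. The component $u_\perp$ of $u$ in $w^\perp$ has length $\sin\theta$. Take the chain on $w^\perp$ given by the induction hypothesis for $u_\perp/\sin\theta$, and multiply it by a positive number so small that its first member dominates $C$. Append this chain, keeping the eigenvalue on $w$ fixed.

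The joining step has difference zero. All later differences vanish on $w$, so they satisfy (ii). Finally, (i) follows from $d-1+\binom{d-1}2=\binom d2$. ∎

*Proof of Theorem 3.1.* Let $t_1<\dots<t_m$ list all eigenvalues of $P_0,\dots,P_n$. Choose $\tau_l\in(t_l,t_{l+1})$ for $l<m$, and $\tau_m>t_m$. Put $c_l=f(t_l)-f(t_{l+1})$ for $l<m$, and $c_m=f(t_m)$. Then
$$f(P_k)=\sum_{l=1}^mc_lE_{\tau_l}(P_k),\qquad 0\le k\le n.$$
The term $l=m$ is independent of $k$, so Lemma 3.2 gives (3.1).

Next append $P_{n+1}=(\tau_m+1)I$, for which every $E_{\tau_l}$ vanishes. Lemma 3.2 in the spectral norm gives
$$\sum_{k<n}\|f(P_k)-f(P_{k+1})\|+\|f(P_n)\|\le\kappa_d\sum_{l=1}^m|c_l|\le\kappa_dV(f),$$
and (3.2) follows from (2.1).

For sharpness, take the chain of Lemma 3.3 and replace $P_k$ by $I+c(P_k+k\varepsilon I)$ with $c,\varepsilon>0$ small. The new chain is positive definite and strictly increasing. It avoids the eigenvalue $1$, and its projections $E_1$ are the old projections $E_0$. Let $f$ be smooth and fall monotonically from $1$ to $0$ in a neighborhood of $1$ that contains no eigenvalue. Then $\operatorname{Var}(f)=V(f)=1$, $f(P_k)-f(P_{k+1})=D_k$, and $f(P_n)=0$.

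Write $\sigma=2N\sin(\theta/2N)$. The left side of (3.1) equals $d\nu_1+\sigma\binom d2\nu_2$. For (3.2), choose real unit vectors $w_k$ with $u^{\mathsf T}D_kw_k=\|D_ku\|$. Set $S_k=w_ku^{\mathsf T}$ for $k<n$ and $S_n=0$. Then $\max_k\|S_k\|_{\rm ui}=\nu_1$, whereas
$$\Bigl\|\sum_kf(P_k)A_k\Bigr\|_{\rm ui}=\nu_1\Bigl\|\sum_kD_kw_k\Bigr\|\ge\nu_1\sum_k\|D_ku\|\ge\nu_1(\sin\theta)^{d-1}\Bigl(d+\sigma\binom d2\Bigr).$$
As $\rho,N\to\infty$, both $\theta$ and $\sigma$ tend to $\pi/2$. ∎

For weights of this form, only one of the three conditions in [13, Theorem 4.1] remains to be checked, and no continuity in the parameter is needed.

**Theorem 3.4** (Regularity criterion). For each $x\in\Omega$, let $H_\bullet(x)$ be an infinite chain and let $f_x$ be a function on an interval containing its spectra. Suppose $M:=\sup_xV(f_x)<\infty$, and put $B_k(x)=f_x(H_k(x))$. For every convergent series, $T_x(A_\bullet)$ converges uniformly in $x$, and
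$$\|T_x(A_\bullet)\|\le\kappa_dM\sup_n\|S_n\|.$$
The method is regular if and only if $B_k(x)\to I$ as $x\to x_*$ for each $k$.

*Proof.* By (3.2),
$$\Bigl\|\sum_{k=m}^nB_k(x)A_k\Bigr\|\le\kappa_dM\max_{m\le l\le n}\|A_m+\dots+A_l\|.$$
This gives uniform convergence and, with $m=0$, the bound. If $B_k(x)\to I$ for each $k$, uniform convergence allows us to take the limit term by term. For the converse, use the series whose only nonzero term is $A_k=I$. ∎

## 4. Sequential summation methods

Let $P_k\succ0$, not necessarily increasing, and let $Q_n=P_0+\dots+P_n$. The Nörlund means of [13] are $Q_n^{-1}\sum_{k=0}^nP_{n-k}S_k$, under the hypothesis
$$\|Q_n^{-1}\|\,\|P_n\|\to0. \tag{4.1}$$
The weights $Q_n^{-1}P_{n-k}$ add up to $I$. They need not be Hermitian, however, and the sum of their norms can be unbounded.

**Proposition 4.1.** There are positive definite $2\times2$ matrices satisfying (4.1) and a convergent series whose Nörlund means are unbounded.

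*Proof.* Take
$$P_k=\begin{bmatrix}2&(-1)^k(k+1)^{-1/4}\\(-1)^k(k+1)^{-1/4}&(k+1)^{-1/2}\end{bmatrix}\succ0,\qquad S_k=(-1)^k(k+1)^{-1/8}I\to0.$$
Then
$$Q_n=\begin{bmatrix}2(n+1)&\beta_n\\\beta_n&\gamma_n\end{bmatrix},\qquad0<\beta_n\le1,\qquad\sqrt{n+1}\le\gamma_n\le2\sqrt{n+1}.$$
Thus $\lambda_{\min}(Q_n)\ge\sqrt{n+1}-1$, and (4.1) holds because $\|P_n\|\le3$. The matrix $M=\sum_{k\le n}P_{n-k}S_k$ has $|M_{11}|\le2$ and
$$|M_{21}|=\sum_{k=0}^n(n-k+1)^{-1/4}(k+1)^{-1/8}\ge(n+1)^{5/8}.$$
Hence
$$|(Q_n^{-1}M)_{21}|=\frac{|2(n+1)M_{21}-\beta_nM_{11}|}{\det Q_n}\ge\frac{2(n+1)^{13/8}-2}{4(n+1)^{3/2}}\to\infty.\qquad∎$$

A symmetric normalization removes the problem. It leaves the means unchanged when the $P_k$ commute.

**Corollary 4.2** (Regularity of symmetrized Nörlund means). The means
$$\sum_{k=0}^nQ_n^{-1/2}P_{n-k}Q_n^{-1/2}S_k$$
are regular if and only if $\delta_n:=\|Q_n^{-1/2}P_nQ_n^{-1/2}\|\to0$. In particular, they are regular under (4.1).

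*Proof.* Put $Q_j=0$ for $j<0$. The coefficient of $A_k$ is $I-H_k(n)$, where $H_k(n)=I-Q_n^{-1/2}Q_{n-k}Q_n^{-1/2}$ is a chain with spectra in $[0,1]$. By Theorem 3.4 with $f(t)=1-t$, regularity is equivalent to $H_k(n)\to0$ for each $k$.

Necessity follows from $\|H_1(n)\|=\delta_n$. Conversely, $P_m\preceq\delta_mQ_m\preceq\delta_mQ_n$ for $m\le n$. So $0\preceq H_k(n)\preceq\sum_{j<k}\delta_{n-j}I$ for $n\ge k$, which gives sufficiency. ∎

## 5. Functional summation methods

### 5.1. Abelian, Lambert, and related means

**Definition 5.1.** Let $f:(0,\infty)\to\mathbb C$ and let $P_\bullet$ be an infinite positive definite chain. The *$(f,P_\bullet)$-means* of a series are
$$T_X(A_\bullet)=\sum_{k=0}^\infty f(X^{1/2}P_kX^{1/2})A_k,\qquad X\succ0.$$
The limit is taken as $X\to0$ through all positive definite matrices.

No commutativity is assumed, and the chain need not be strictly increasing or unbounded.

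**Theorem 5.2** (Characterization of regular kernels). For $f:(0,\infty)\to\mathbb C$, the following are equivalent.

(i) The $(f,p_\bullet)$-means are regular for $d=1$ and every unbounded sequence $0<p_0<p_1<\cdots$.

(ii) The function $f$ has bounded variation on $(0,\infty)$, and $f(0^+)=1$.

(iii) The $(f,P_\bullet)$-means are regular for every $d$ and every positive definite chain.

*Proof.* Assume (ii). Congruence preserves the Loewner order, so $H_k(X)=X^{1/2}P_kX^{1/2}$ is a chain. The spectrum of $H_k(X)$ lies in $(0,\|X\|\|P_k\|]$, so $f(H_k(X))\to I$. Theorem 3.4 gives (iii), of which (i) is a special case.

The remaining implication is a standard scalar argument. Assume (i). The series $1+0+0+\cdots$ gives $f(0^+)=1$. If $\operatorname{Var}(f)=\infty$, choose finite sets $F_j\subset(0,\infty)$ on which $f$ has variation at least $j$. Choose $x_j\to0$ so fast that each set $x_j^{-1}F_j$ lies to the right of $j$ and of all the preceding sets. Let $p_\bullet$ enumerate their union in increasing order. Then
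$$\sum_k|f(x_jp_k)-f(x_jp_{k+1})|\ge j,$$
even when only finitely many terms are kept. By (2.1), a finitely supported sequence of partial sums of modulus at most $1$ gives $|T_{x_j}|\ge j$. This contradicts (2.2). ∎

The theorem covers Abelian means, where $f(t)=e^{-t}$, and Lambert means, where $f(t)=t/(e^t-1)$. It also covers Riesz means $f(t)=(1-t)_+^r$ of every order $r>0$ and the indicator of $(0,1)$.

For the Lambert kernel, take $P_k=kI$ for $k\ge1$ and $X=-\log Y$ with $0\prec Y\prec I$. Since $(I-Y)X^{-1}\to I$ as $Y\to I$, we obtain
$$\lim_{Y\to I}\,(I-Y)\sum_{k=1}^\infty kY^k(I-Y^k)^{-1}A_k=\sum_{k=1}^\infty A_k$$
for every convergent series. This is the Lambert sum of [13] with a matrix in place of its scalar parameter.

Lemma 3.2 also converts a rate of convergence for the series into one for its means.

**Proposition 5.3** (Remainder estimate). Let $f(t)=1+\int_0^tf'(s)\,ds$ with $f'\in L^1(0,\infty)$. Suppose $\sum_kA_k$ converges to $S$. Put $R_k=\sum_{j\ge k}A_j$ and $r(t)=\sup\{\|R_k\|:\|P_k\|\ge t\}$, with $\sup\varnothing=0$. Then the $(f,P_\bullet)$-means satisfy
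$$\|T_X(A_\bullet)-S\|\le\kappa_d\int_0^\infty r\bigl(t/\|X\|\bigr)\,|f'(t)|\,dt.$$

*Proof.* Put $H_k=X^{1/2}P_kX^{1/2}$ and $H_{-1}=0$. Since $A_k=R_k-R_{k+1}$, $R_k\to0$, and $f$ is bounded,
$$T_X(A_\bullet)-S=\sum_{k\ge0}\bigl(f(H_k)-f(H_{k-1})\bigr)R_k=\sum_{k\ge0}\int_0^\infty f'(t)\bigl(E_t(H_{k-1})-E_t(H_k)\bigr)R_k\,dt.$$
The $k$th integrand vanishes when $\|X\|\|P_k\|<t$. Otherwise $\|R_k\|\le r(t/\|X\|)$. Take norms and apply Lemma 3.2 for each $t$. ∎

For instance, if $\|R_k\|\le\|P_k\|^{-\beta}$ with $0<\beta<1$, the error of the Abelian mean is at most $\kappa_d\Gamma(1-\beta)\|X\|^\beta$.

One could also insert the matrix parameter on one side, using
$$f(P_kX):=X^{-1/2}f(X^{1/2}P_kX^{1/2})X^{1/2}.$$
For the Abel kernel this is the usual $e^{-P_kX}$. The approach to $0$ must then be restricted, much as it is restricted to a Stolz angle in Abel's limit theorem.

**Proposition 5.4.** Let $f$ be nonconstant and satisfy Theorem 5.2(ii). Let $\Omega$ be a set of positive definite matrices accumulating at $0$. The means $\sum_kf(P_kX)A_k$, $X\in\Omega$, are regular for every positive definite chain if and only if
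$$\limsup_{\Omega\ni X\to0}\|X\|\|X^{-1}\|<\infty.$$

*Proof.* Put $c(X)=(\|X\|\|X^{-1}\|)^{1/2}$. Applying (3.2) to the terms $X^{1/2}A_k$ gives the same inequality for the weights $f(P_kX)$, with an extra factor $c(X)$. Also,
$$\|f(P_kX)-I\|\le c(X)\|f(X^{1/2}P_kX^{1/2})-I\|.$$
If $c(X)$ is bounded near $0$, the proof of Theorem 3.4 gives regularity.

Conversely, suppose $X_j\to0$ and $1<c(X_j)\to\infty$. Let $p_j,q_j$ be unit eigenvectors for the smallest and largest eigenvalues of $X_j$, and let $v_j=(p_j+q_j)/\sqrt2$. Choose $0<a<b$ with $f(a)\ne f(b)$, and set
$$P_j=X_j^{-1/2}\bigl(aI+(b-a)v_jv_j^*\bigr)X_j^{-1/2}\succeq a\|X_j\|^{-1}I.$$
After passing to a subsequence, these matrices form a chain. But
$$|p_j^*f(P_jX_j)q_j|=\tfrac12|f(b)-f(a)|\,c(X_j)\to\infty.$$
This contradicts (2.2) for the series whose only nonzero term is $A_j=I$. ∎

### 5.2. Borel and Mittag-Leffler methods

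In the Mittag-Leffler method we replace the exponents $\alpha k$ by a chain. The choice $P_k=\alpha kI$ gives the method of [13], and $P_k=kI$ gives strong Borel summation.

**Theorem 5.5** (Regularity with the matrix gamma function). Let $0\preceq P_0\preceq P_1\preceq\cdots$, and suppose $P_k\succeq c(\log k)I$ for some $c>0$ and all large $k$. If $\sum_kA_k$ converges to $S$, then
$$T_x(A_\bullet):=\int_0^xe^{-t}\sum_{k=0}^\infty t^{P_k}\,\Gamma(I+P_k)^{-1}A_k\,dt$$
exists for all $x>0$ and tends to $S$ as $x\to\infty$. Moreover $\|T_x(A_\bullet)\|\le\kappa_d\sup_n\|S_n\|$, and no smaller constant works for all such chains and all $x$.

*Proof.* For $0<t\le x$ and $\lambda\ge0$, Stirling's formula gives $t^\lambda/\Gamma(1+\lambda)\le Ce^{-2\lambda/c}$, with $C$ depending only on $x$ and $c$. Since the $A_k$ are bounded, the $k$th term under the integral is $O(k^{-2})$ uniformly in $t$. Integrating term by term,
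$$T_x(A_\bullet)=\sum_kf_x(P_k)A_k,\qquad f_x(\lambda)=\int_0^x\frac{e^{-t}t^\lambda}{\Gamma(1+\lambda)}\,dt=\Pr(Y_\lambda\le x),$$
where $Y_\lambda$ has the gamma distribution with shape $1+\lambda$. Shapes add under independent sums, so $f_x$ is nonincreasing and $V(f_x)\le1$. Also $f_x(\lambda)\to1$ as $x\to\infty$. Theorem 3.4 gives the limit and the bound.

For $\lambda>0$, Chebyshev's inequality shows that $Y_{x\lambda}/x\to\lambda$ in probability. Hence $f_x(xP)\to E_1(P)$ if $P\succ0$ does not have the eigenvalue $1$. Take the chain and the terms from the sharpness proof of Theorem 3.1. Use the exponents $xP_0,\dots,xP_n$, continued by $xP_n+(k-n)I$, and put $A_k=0$ for $k>n$. Letting $x\to\infty$ shows that $\kappa_d$ cannot be lowered. ∎

For the two Borel methods of [13], a matrix parameter is admissible but gives nothing new. Consider
$$e^{-X}\sum_k\frac{X^k}{k!}S_k\qquad\text{and}\qquad\int_0^1Xe^{-tX}\sum_k\frac{(tX)^k}{k!}A_k\,dt.$$
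If $X=\sum_jx_j\Pi_j$ is the spectral decomposition, each expression equals $\sum_j\Pi_jT_{x_j}$, where $T_x$ is its value at $X=xI$. It therefore tends to $S$ as $\lambda_{\min}(X)\to\infty$ if and only if $T_x\to S$ as $x\to\infty$.

## 6. Condition numbers

Let $f$ be a real function of bounded variation on $(0,\infty)$. Let $\Lambda_d(f)$ be the least constant such that
$$\Bigl\|\sum_{k=0}^nf(P_k)A_k\Bigr\|\le\Lambda_d(f)\max_k\|S_k\|$$
for all finite positive definite chains in $\mathbb C^{d\times d}$ and all $A_k$. The means are linear in $S_\bullet$, so this is their worst-case absolute condition number with respect to the partial sums. Multiplying (2.1) on the left by $u^*$ and optimizing each $S_k$, as in the proof of Theorem 3.1, gives
$$\Lambda_d(f)=\sup\Bigl(\sum_{k<n}\bigl\|\bigl(f(P_k)-f(P_{k+1})\bigr)u\bigr\|+\|f(P_n)u\|\Bigr), \tag{6.1}$$
with the supremum over all such chains and all unit vectors $u$.

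Suppose $f$ is nonincreasing with $f(0^+)=1$ and $f(\infty)=0$. Over commuting chains, the supremum in (6.1) is $\sqrt d$. Indeed, in a common eigenbasis the sum is at most $\sum_i|u_i|\le\sqrt d$. This value is approached by taking $u=d^{-1/2}(1,\dots,1)^{\mathsf T}$ and moving the diagonal entries from near $0$ to near $\infty$ one at a time.

Over all chains, the proof of Theorem 3.1 shows that the indicator of $(0,1)$ has $\Lambda_d=\kappa_d$. The two classical analytic kernels lie between these extremes.

**Theorem 6.1** (Conditioning of Abelian and Lambert means). Let $f$ be $f_{\mathsf A}(t)=e^{-t}$ or $f_{\mathsf L}(t)=t/(e^t-1)$. For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all $d$,
$$c_\varepsilon d^{3/4-\varepsilon}\le\Lambda_d(f)\le C_\varepsilon d^{3/4+\varepsilon}.$$

Both halves of the proof pass through resolvents.

### 6.1. Upper bound

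Fix $\pi/2<\alpha<\beta<\pi$, a unit vector $u$, and a positive definite chain with piecewise linear interpolant $P(t)$, $0\le t\le n$. Put $G_z(t)=(P(t)+zI)^{-1}$, so that $G_z'=-G_zP'G_z$. For $s>0$,
$$s\int_0^nG_sP'G_s\,dt=s\bigl(G_s(0)-G_s(n)\bigr)\preceq I. \tag{6.2}$$
If $|\arg z|\le\beta$ and $\lambda>0$, then $|\lambda+z|\ge(\lambda+|z|)\cos(\beta/2)$. Hence $G_zG_z^*\preceq\sec^2(\beta/2)\,G_{|z|}^2$. Taking the trace in (6.2) and using the normality of $G_z$, we get
$$|z|\int_0^n\|G_z(P')^{1/2}\|_F^2\,dt=|z|\int_0^n\|(P')^{1/2}G_z\|_F^2\,dt\le K:=d\sec^2(\beta/2). \tag{6.3}$$

The function $F(z)=z^{1/2}(P')^{1/2}G_zu$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, with values in $L^2([0,n];\mathbb C^d)$. Its norm is at most $1$ on the positive axis by (6.2), and at most $K^{1/2}$ throughout $|\arg z|\le\beta$ by (6.3). The three-lines theorem in the variable $\log z$, applied on each side of the positive axis, gives $\|F(z)\|\le K^{|\arg z|/(2\beta)}$. By the Cauchy–Schwarz inequality and (6.3),
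$$\int_0^n\|G_z'u\|\,dt\le|z|^{-1}K^{\frac12+\frac{\alpha}{2\beta}}\qquad\text{for }|\arg z|\le\alpha.$$

Let $\mathcal C$ be the positively oriented boundary of $U=\{|z|<1\}\cup\{|\arg z|>\alpha\}$. It lies in the sector $|\arg z|\le\alpha$. For both kernels, $f(-z)$ is holomorphic near $\overline U$ and decays exponentially at infinity in $\overline U$. Thus
$$f(P(t))=\frac1{2\pi i}\int_{\mathcal C}f(-z)G_z(t)\,dz,$$
and (6.1) yields
$$\Lambda_d(f)\le1+\frac1{2\pi}K^{\frac12+\frac{\alpha}{2\beta}}\int_{\mathcal C}|f(-z)|\frac{|dz|}{|z|}.$$
The integral is finite and independent of $d$. Choosing $\alpha$ close to $\pi/2$ and $\beta$ close to $\pi$ proves the upper bound. ∎

### 6.2. Lower bound

We use the classical Wiener–Hopf factorization of a piecewise constant Toeplitz symbol [2, 3]. Its factors have power singularities, and their shifts behave like Babenko's conditional bases [1]. We work in the Hardy space $H^2$ of the unit disc, with variable $\zeta$ and inner product $\langle g,w\rangle=\int g\bar w$ for normalized measure on the circle. Since $\Lambda_1(f)=1$, assume $d\ge2$ and put $N=\lfloor d/2\rfloor$.

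*The symbol.* Fix $0<\eta<1$ and let $z=\eta+i$. Let $\varphi$ equal $\eta$ on the upper half of the circle and $\eta^{-1}$ on the lower half. Write $a=\varphi+z$, with respective values $a_+$ and $a_-$. Using principal logarithms, put
$$\omega=\frac{\log a_+-\log a_-}{2\pi i},\qquad\gamma=\operatorname{Re}\omega=\frac{\arg a_+-\arg a_-}{2\pi}.$$
Then $0<\gamma<1/4$, and $\gamma\to1/4$ as $\eta\to0$.

Let $h(\zeta)=(1+\zeta)/(1-\zeta)$, which maps the disc onto the right half-plane. Set $y=h^{-\omega}$ and $v=h^{\bar\omega}$. Their moduli are comparable to $|h|^{-\gamma}$ and $|h|^{\gamma}$. Since $2\gamma<1$, the functions $y,v,1/y,1/v$ all lie in $H^2$, and $y(0)=v(0)=1$.

On the circle, $h(e^{it})=i\cot(t/2)$. So $y\bar v$ equals $e^{-i\pi\omega}$ on the upper half and $e^{i\pi\omega}$ on the lower half. By the choice of $\omega$, the product $ay\bar v$ is a constant $c\ne0$.

Put $y_k=\zeta^ky$ and $v_k=\zeta^kv$. For $w\in\zeta^{k+1}H^2$, the functions $\zeta^{-k}w/v$ and $\zeta^{-k}w/y$ lie in $H^1$ and vanish at $0$, so they have mean zero. Therefore
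$$\langle ay_k,w\rangle=0,\qquad\langle aw,v_k\rangle=0,\qquad\langle ay_k,v_k\rangle=c. \tag{6.4}$$

*The chain.* Choose a $d$-dimensional subspace $\mathcal V\subset H^2$ containing $y_k$ and $v_k$ for $0\le k<N$, and identify it isometrically with $\mathbb C^d$. Let $\mathcal V_k=\mathcal V\cap\zeta^kH^2$, with orthogonal projection $\Pi_k$ in $\mathcal V$. Since $v(0)=1$, we have $\mathcal V_k=\mathcal V_{k+1}+\mathbb Cv_k$ for $k<N$.

Let $M\succeq\eta I$ be the compression to $\mathcal V$ of multiplication by $\varphi$. For $s>0$, the matrices
$$P_k=M+s(I-\Pi_k),\qquad0\le k\le N,$$
form a positive definite chain. For a unit vector $u$, block inversion shows that $(P_k+zI)^{-1}u\to g_k$ as $s\to\infty$, where $g_k\in\mathcal V_k$ solves
$$\langle ag_k,w\rangle=\langle u,w\rangle\qquad\text{for all }w\in\mathcal V_k.$$
The solution is unique because $\operatorname{Re}a\ge2\eta$. Testing against $\mathcal V_{k+1}$ and against $v_k$, we find from (6.4) that
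$$g_k=g_{k+1}+c^{-1}\langle u,v_k\rangle y_k.$$

*The estimate.* We have $(P_k+zI)^{-1}=\int_0^\infty e^{-zx}e^{-xP_k}\,dx$ and $\int_0^\infty|e^{-zx}|\,dx=1/\eta$. Apply (6.1) to each chain $xP_\bullet$ and let $s\to\infty$. Since $\|y_k\|\ge|y(0)|=1$,
$$\frac{\Lambda_d(f_{\mathsf A})}{\eta}\ge\sum_{k<N}\|g_k-g_{k+1}\|\ge\frac1{|c|}\sum_{k<N}|\langle u,v_k\rangle|.$$
Take $u=g/\|g\|$ with $g=\sum_{k<N}v_k$. The last sum is then at least $\|g\|$. For $0<t<1/N$ we have $\cot(t/2)\ge N$, and
$$\Bigl|\sum_{k<N}e^{ikt}\Bigr|\ge N/2,\qquad|v(e^{it})|\ge e^{-\pi|\omega|/2}N^\gamma.$$
Integrating $|g|^2$ over this arc gives $\Lambda_d(f_{\mathsf A})\ge c'N^{1/2+\gamma}$, with $c'>0$ depending only on $\eta$. Choosing $\eta$ so that $\gamma>1/4-\varepsilon$ proves the lower bound for the Abel kernel.

*The Lambert kernel.* We use Möbius inversion, following Hardy and Littlewood's proof that Lambert summability implies Abel summability [11]. Let $m(s)=\sum_{j\le s}\mu(j)/j$. For $t>0$, absolute convergence gives
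$$\int_1^\infty f_{\mathsf L}(st)\,m(s)\frac{ds}s=-\sum_{j\ge1}\frac{\mu(j)}j\log(1-e^{-jt})=\sum_{j,l\ge1}\frac{\mu(j)}{jl}e^{-jlt}=e^{-t}.$$
Consequently
$$\Lambda_d(f_{\mathsf A})\le\Lambda_d(f_{\mathsf L})\int_1^\infty|m(s)|\frac{ds}s.$$
The integral is finite by the classical estimate $m(s)=O(e^{-c_0\sqrt{\log s}})$ for some $c_0>0$ [9, Section 6.2]. This completes the proof of Theorem 6.1. ∎

## 7. Conclusion

Passing from increasing numbers to increasing matrices does not change which kernels give regular methods. It does change their conditioning. The loss is at most the factor $\kappa_d$, which is the exact value for the indicator kernel and for the Mittag-Leffler method with arbitrary admissible exponents.

Some questions remain open. Theorem 6.1 leaves a factor $d^{o(1)}$ undetermined, and we have not found the growth of $\Lambda_d$ for Riesz means of positive order. Our results also concern regularity and stability only. It would be useful to know which divergent series these methods sum, and which of the classical inclusion and Tauberian theorems survive for noncommuting weights.
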